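# A note on the existence of zeroes of convexly regularized sums without monotonicity

Claude

*Autonomous unpublished manuscript*

### Abstract

We study the inclusion $0\in T_1(x)+T_2(x)+\partial D(x)$ in a finite product of reflexive Banach spaces. The maximal monotone operator $T_2$ and its convex regularization $D$ are assumed to split along the factors, and $\operatorname{dom}T_1$ is assumed to meet $\operatorname{int}\operatorname{dom}T_2$. Burachik, Scheimberg and Silva proved unique solvability when $T_1$ is maximal monotone, $0\in\overline{\operatorname{rge}(T_1+T_2)}$, and $D$ satisfies a growth condition. We remove the growth condition and replace maximal monotonicity of $T_1$ by three weaker requirements: the $P_0$ property, surjectivity of $T_1+J$, and a boundedness condition which we call confinement. Under them we determine the range of the regularized sum exactly. The first two requirements are necessary if the conclusion is to hold for all such $T_2$ and $D$. For continuous maps on $\mathbb R^m$, split into coordinates, the third is necessary too, which gives a complete characterization. Among matrices, the conclusion holds precisely for the row sufficient ones.

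*Keywords:* Zeroes of regularized sums; Legendre functions; $P_0$ operators; Range of a sum; Row sufficient matrices

## 1. Introduction

Let $X_1,\dots,X_m$ be reflexive real Banach spaces. After an equivalent renorming we may suppose that each $X_i$ and its dual are rotund. Give $X=X_1\times\dots\times X_m$ the norm $(\sum_i\|x_i\|^2)^{1/2}$, so that its duality mapping is $J=J_1\times\dots\times J_m$. The choice $m=1$ is allowed.

Let $T_1:X\rightrightarrows X^*$ have nonempty graph. Let $T_2=A_1\times\dots\times A_m$, where each $A_i:X_i\rightrightarrows X_i^*$ is maximal monotone. We call such a $T_2$ *diagonal*. Put $U_i=\operatorname{int}\operatorname{dom}A_i$ and $U=\prod_iU_i$, and assume that

$$\operatorname{dom}T_1\cap U\neq\emptyset. \tag{1}$$

Proximal and interior point methods for finding a zero of $T_1+T_2$ lead to the problem

$$0\in T_1(x)+T_2(x)+\partial D(x), \tag{2}$$

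where $D(x)=\sum_iD_i(x_i)$ is a convex regularization (Definition 1). When $m=1$, the product form imposes no restriction on $T_2$ or $D$.

Burachik, Scheimberg and Silva [7, Theorem 8] showed that (2) has a unique solution if $T_1$ is maximal monotone, $0\in\overline{\operatorname{rge}(T_1+T_2)}$, and

$$\sup_{x\in U}\langle\nabla D(x)-\nabla D(y),w-x\rangle<\infty\qquad\text{for all }y\in U,\ w\in\operatorname{dom}T_2. \tag{3}$$

We ask which operators $T_1$ satisfy this conclusion without (3). That is, we ask which have the following property.

**(U)** *For every diagonal $T_2$ satisfying (1) and $0\in\overline{\operatorname{rge}(T_1+T_2)}$, and every separable convex regularization $D$ associated to $\operatorname{dom}T_2$, problem (2) has exactly one solution.*

Section 2 introduces a class of *admissible* operators. It contains the maximal monotone operators and, for $m\ge2$, many nonmonotone ones. Section 3 proves that for admissible $T_1$,

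$$\operatorname{rge}(T_1+T_2+\partial D)=\overline{\operatorname{rge}(T_1+T_2)}+\operatorname{rge}\partial D, \tag{4}$$

which implies (U). No continuity or compactness is assumed. Section 4 proves that a continuous map on $\mathbb R^m$, with every $X_i=\mathbb R$, has (U) only if it is admissible, and identifies the admissible matrices.

## 2. Convex regularizations and admissible operators

We use Legendre functions in the sense of [2], and the regularizations of [7].

**Definition 1.** A proper lower semicontinuous convex function $D_i$ on $X_i$ is a *convex regularization associated to* $\operatorname{dom}A_i$ if it is Legendre, $\operatorname{int}\operatorname{dom}D_i=\operatorname{dom}\partial D_i=U_i$, and it attains its minimum. If this holds for every $i$, we call $D=\sum_iD_i$ a *separable convex regularization associated to* $\operatorname{dom}T_2$.

Each $\partial D_i$ is then strictly monotone, and $\operatorname{rge}\partial D_i$ is an open set containing $0$ [2]. Here a monotone $B$ is *strictly monotone* if $\langle u-v,x-y\rangle>0$ whenever $u\in B(x)$, $v\in B(y)$ and $x\ne y$. The usual entropic and logarithmic-quadratic regularizations of $\mathbb R^m_+$ are separable.

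Throughout, $Y$ denotes a reflexive space such that $Y$ and $Y^*$ are rotund. For $z=(x,u)$ and $\zeta=(p,q)$ in $Y\times Y^*$, write

$$\|z\|=\|x\|+\|u\|,\qquad [z,\zeta]=\langle u-q,x-p\rangle .$$

Expanding the bracket gives

$$[z,(1-\theta)\zeta+\theta\zeta']=(1-\theta)[z,\zeta]+\theta[z,\zeta']-\theta(1-\theta)[\zeta,\zeta']. \tag{5}$$

We identify $X\times X^*$ with $\prod_i(X_i\times X_i^*)$ and write $z_i=(x_i,u_i)$.

**Definition 2.** A set $\Sigma\subset Y\times Y^*$ is *anticoercive at* $\zeta$ if there are $r,c>0$ such that

$$[z,\zeta]\le c-r\|z\|\qquad\text{for all }z\in\Sigma .$$

An operator $T:X\rightrightarrows X^*$ is *confined at* $\zeta\in X\times X^*$ if a set $\Sigma\subset\operatorname{gph}T$ is bounded whenever, for every $i$, its projection $\{z_i:z\in\Sigma\}$ is anticoercive at $\zeta_i$. For an operator on a single space $Y$, we use this definition with one factor.

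Bounded sets are anticoercive at every point. If $[\,\cdot\,,\zeta]$ is bounded below on $\operatorname{gph}T$, then summing over $i$ shows that $T$ is confined at $\zeta$. By (5), *a monotone operator is therefore confined at every point of a segment joining two points of its graph.*

**Definition 3.** An operator $T:X\rightrightarrows X^*$ is *admissible* if:

- (A1) for all $(x,u),(y,v)\in\operatorname{gph}T$ with $x\ne y$, there is $i$ with $x_i\ne y_i$ and $\langle u_i-v_i,x_i-y_i\rangle\ge0$;
- (A2) $\operatorname{rge}(T+J)=X^*$;
- (A3) $T$ is confined at every point of its graph.

Condition (A1) is the $P_0$ property of Moré and Rheinboldt [12], in its Cartesian form [10]. Condition (A2) takes the place of maximality. Here are some examples.

- Every maximal monotone operator is admissible, for any decomposition of $X$. When $m=1$ there are no others; see (F1) below.

- Suppose that $T$ satisfies (A2) and, for some $\kappa\ge0$, the $P_*(\kappa)$ inequality modelled on [11]:
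$$\sum_i[z_i,z_i']^-\le(1+4\kappa)\sum_i[z_i,z_i']^+\qquad(z,z'\in\operatorname{gph}T).$$
Then (A1) is immediate. If $[z_i,z'_i]\le c-r\|z_i\|$ for all $i$, then $r\sum_i\|z_i\|\le(2+4\kappa)mc$, so (A3) holds as well.

- Let the $X_i$ be Hilbert spaces, and let $\Phi:X\to X$ be nonexpansive for the norm $\max_i\|x_i\|$. Bellman and Shapley operators on $\mathbb R^m$ are of this kind. Then $T=\mathrm{Id}-\Phi$ is admissible. Indeed, $\langle T_i(x)-T_i(p),x_i-p_i\rangle\ge0$ for any $i$ maximizing $\|x_i-p_i\|$. This gives (A1). It also gives (A3), since anticoercivity bounds that component, hence $x$ and $T(x)$. The contraction principle gives (A2). One instance is $T(x_1,x_2)=(0,\,x_2-\|x_1\|e)$ with $\|e\|=1$ and $X_1\neq\{0\}$, which satisfies no $P_*(\kappa)$ inequality.

## 3. Existence of solutions for admissible operators

We need three classical facts.

- (F1) The duality mapping $J$ of $Y$ is a strictly monotone bijection. For $\lambda>0$, a monotone $S:Y\rightrightarrows Y^*$ is maximal if and only if $\operatorname{rge}(S+\lambda J)=Y^*$ [15].
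- (F2) If $S,B$ are maximal monotone and $\operatorname{dom}S\cap\operatorname{int}\operatorname{dom}B\ne\emptyset$, then $S+B$ is maximal monotone [15].
- (F3) If $S$ is maximal monotone, then $\overline{\operatorname{dom}S}$ is convex [16]. If $\operatorname{int}\operatorname{dom}S$ is nonempty, then it is convex, its closure contains $\operatorname{dom}S$, and $S$ is locally bounded at each of its points [14].

In the estimates below, $c$ may change from line to line, but never depends on the variable point of the graph. The first lemma is standard.

**Lemma 4.** (a) *If $A$ is maximal monotone and $p\in\operatorname{int}\operatorname{dom}A$, there are $\rho,\mu>0$ such that*
$$\langle s,x-p\rangle\ge\rho\|s\|-\mu(1+\|x\|)\qquad\text{for all }(x,s)\in\operatorname{gph}A .$$

(b) *Let $f$ be proper, lower semicontinuous and convex. Suppose that $f$ is bounded above on the closed ball of center $p$ and radius $\rho$, and $f^*$ is bounded above on the closed ball of center $v$ and radius $\sigma$. Then*
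$$\langle w-v,x-p\rangle\ge\rho\|w\|+\sigma\|x\|-c\qquad\text{for all }(x,w)\in\operatorname{gph}\partial f .$$
*Such a $\rho>0$ exists for every $p\in\operatorname{int}\operatorname{dom}f$, and such a $\sigma>0$ exists for every $v\in\operatorname{int}\operatorname{rge}\partial f$.*

**Proof.** (a) By (F3), $A$ is nonempty valued and bounded by some $\mu_0$ on a closed ball of center $p$ and radius $\rho$. For $\|e\|\le1$, monotonicity gives $\langle s,x-p-\rho e\rangle\ge-\mu_0(\|x\|+\|p\|+\rho)$. Take the supremum over $e$.

(b) The Fenchel equality gives
$$\langle w-v,x-p\rangle=\big(f(x)-\langle v,x\rangle\big)+\big(f^*(w)-\langle w,p\rangle\big)+\langle v,p\rangle .$$
The Fenchel inequality on the two balls bounds the first two terms below by $\sigma\|x\|-c$ and $\rho\|w\|-c$. The last assertion holds because $f$ and $f^*$ are continuous on the interiors of their domains. $\square$

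For a monotone $B:Y\rightrightarrows Y^*$, define

$$\Gamma(B)=\{(x,-w):w\in B(x)\},\qquad \Omega(B)=\{\zeta:\Gamma(B)\text{ is anticoercive at }\zeta\}.$$

Thus $S+B$ has a zero exactly when $\operatorname{gph}S$ meets $\Gamma(B)$. We call $B$ a *regularizer* if it is maximal monotone, strictly monotone, and $\Gamma(B)\cap\Omega(B)\ne\emptyset$. For each $w\in Y^*$, the operator $J-w$ is a regularizer and $\Omega(J-w)=Y\times Y^*$.

**Lemma 5.** (a) *If $B$ is monotone, then $\Omega(B)$ is open, and $(1-\theta)\Omega(B)+\theta\Gamma(B)\subset\Omega(B)$ for $0<\theta<1$.*

(b) *If $B$ is a regularizer and $\zeta\in\Omega(B)$, there is a regularizer $B'$ with $\zeta\in\Gamma(B')\cap\Omega(B')$ and $\Gamma(B')\subset\Omega(B)$.*

**Proof.** (a) Openness follows from $[z,\zeta']\le[z,\zeta]+\|\zeta'-\zeta\|\,\|z\|+c$. The inclusion follows from (5), because $[z,\zeta']\le0$ for $z,\zeta'\in\Gamma(B)$.

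(b) Pick $\eta\in\Gamma(B)\cap\Omega(B)$, and then $\theta\in(0,1)$ so small that $\xi=(\zeta-\theta\eta)/(1-\theta)\in\Omega(B)$. Define $B'$ by $\Gamma(B')=H(\Gamma(B))$, where
$$H(z)=\zeta+\theta(z-\eta)=(1-\theta)\xi+\theta z .$$
The bijection $H$ acts separately on $x$ and $u$ and multiplies brackets by $\theta^2$. Hence $B'$ is maximal monotone and strictly monotone, and $\zeta=H(\eta)\in\Gamma(B')\cap\Omega(B')$. Part (a) gives $\Gamma(B')\subset\Omega(B)$. $\square$

The next lemma concerns a single factor. Its proof uses the usual primal-dual operator of a sum; see [5].

**Lemma 6.** *Let $S,B:Y\rightrightarrows Y^*$ be maximal monotone. If $S$ is confined at some $\zeta\in\Omega(B)$, then $\operatorname{gph}S$ meets $\Gamma(B)$.*

**Proof.** Translating both sets, we may take $\zeta=0$. By (F2), the operator
$$K(x,w)=(S(x)+w)\times(B^{-1}(w)-x)$$
is maximal monotone on $Y\times Y^*$. Apply (F1) to $K$, using the $\ell^2$ product norm. For each $\lambda\in(0,1]$ we get $(x_\lambda,w_\lambda)$ with
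$$u_\lambda:=-w_\lambda-\lambda Jx_\lambda\in S(x_\lambda),\qquad y_\lambda:=x_\lambda-\lambda J^{-1}w_\lambda\in B^{-1}(w_\lambda).$$
These formulas give $\|(x_\lambda,u_\lambda)\|\le3\|(y_\lambda,w_\lambda)\|$ and
$$\langle u_\lambda,x_\lambda\rangle+\langle w_\lambda,y_\lambda\rangle=-\lambda\|x_\lambda\|^2-\lambda\|w_\lambda\|^2\le0 .$$
Since $0\in\Omega(B)$, there is $r>0$ such that
$$\langle u_\lambda,x_\lambda\rangle\le-\langle w_\lambda,y_\lambda\rangle\le c-r\|(y_\lambda,w_\lambda)\|\le c-\tfrac r3\|(x_\lambda,u_\lambda)\| .$$
By confinement, $(x_\lambda,u_\lambda)$ is bounded, and hence so is $w_\lambda$. Along a sequence $\lambda\to0$, the points $(x_\lambda,w_\lambda)$ converge weakly to some $(x,w)$. The elements $-\lambda(Jx_\lambda,J^{-1}w_\lambda)\in K(x_\lambda,w_\lambda)$ tend to $0$ in norm. Maximality gives $0\in K(x,w)$, that is, $(x,-w)\in\operatorname{gph}S\cap\Gamma(B)$. $\square$

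To pass to several factors we use a nonlinear Schur complement. Given $T$, an index $k$, and strictly monotone operators $B_i$ on $X_i$ for $i\ne k$, the corresponding *section* of $T$ is the operator $S$ on $X_k$ with

$$\operatorname{gph}S=\{z_k:\ z\in\operatorname{gph}T,\ z_i\in\Gamma(B_i)\text{ for all }i\ne k\}. \tag{6}$$

**Lemma 7.** *If $T$ satisfies* (A1), *then $S$ is monotone. Moreover, if $z=(x,u)$ and $z'=(x',u')$ are as in (6) and $x_k=x_k'$, then $x=x'$.*

**Proof.** If $x\ne x'$, then (A1) gives $i$ with $x_i\ne x'_i$ and $[z_i,z'_i]\ge0$. Strict monotonicity of the $B_i$ forces $i=k$. If $x=x'$, then $[z_k,z'_k]=0$. Both assertions follow. $\square$

**Proposition 8.** *Let $T$ satisfy* (A1) *and* (A2) *and be confined at $\zeta$. Let each $B_i$ be maximal monotone and strictly monotone, with $\zeta_i\in\Omega(B_i)$. Then $T+B_1\times\dots\times B_m$ has exactly one zero.*

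**Proof.** Uniqueness follows from (A1) and strict monotonicity. For existence, we show by induction on $k$ that $\operatorname{gph}T$ meets
$$\prod_{i\le k}\Gamma(B_i)\times\prod_{i>k}\Gamma(J_i-w_i)$$
for all choices of $w_i\in X_i^*$. The case $k=0$ is (A2).

Assume the statement for $k-1$ and fix $w_i$ for $i>k$. Let $S$ be the section on $X_k$ defined by $B_i$ for $i<k$ and by $J_i-w_i$ for $i>k$. The induction hypothesis says that $\operatorname{rge}(S+J_k)=X_k^*$. By Lemma 7 and (F1), $S$ is maximal monotone.

Each set used to define $S$ is anticoercive at the corresponding $\zeta_i$. Confinement of $T$ at $\zeta$ therefore implies confinement of $S$ at $\zeta_k$. By Lemma 6, $\operatorname{gph}S$ meets $\Gamma(B_k)$, which is the statement for $k$. $\square$

We come to the main result. It contains Theorems 5 and 8 of [7]. When $m=1$ it says that (3) is superfluous. That case belongs to the Brézis–Haraux theory of ranges of sums [3,4,6,13] and is not our main concern.

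For $P_0$ maps, the closest results we know are finite dimensional. Sandberg and Willson [17] treat a matrix plus a diagonal increasing homeomorphism, and Facchinei and Kanzow [9] treat Tikhonov regularization of complementarity problems. In those two settings no range condition is needed. For the logarithmic barrier on the orthant, strict feasibility gives existence for $P_*$ matrices and related maps [11,18]. Condition (A3) is similar in spirit to the exclusion of exceptional families in [18].

**Theorem 9.** *Let $T_1$ be admissible, let $T_2$ be diagonal and satisfy (1), and let $D$ be a separable convex regularization associated to $\operatorname{dom}T_2$. Then (4) holds, and each point of this range has exactly one preimage. In particular, $T_1$ has property* (U).

**Proof.** Uniqueness follows from (A1), because each $A_i+\partial D_i$ is strictly monotone. The inclusion "$\subset$" in (4) is clear, and (U) follows from (4) because $0\in\operatorname{rge}\partial D$.

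Since $\operatorname{rge}\partial D$ is open, the right side of (4) equals $\operatorname{rge}(T_1+T_2)+\operatorname{rge}\partial D$. A constant can be absorbed in $T_2$. So, writing $G=\operatorname{gph}T_1$, it suffices to solve (2) when there are
$$(p,q)\in G,\qquad v\in\operatorname{rge}\partial D,\qquad -q-v\in T_2(p).$$
The difficulty is that $p$ may lie on the boundary of $U$. We will move inside one factor at a time. There are four steps.

(1) *Auxiliary regularizers.*

Choose $\delta>0$ such that each $D_i^*$ is bounded above on the closed ball of center $v_i$ and radius $2\delta$. Set
$$R_i(x)=v_i+\frac{\delta\,J_i(x-p_i)}{\sqrt{1+\|x-p_i\|^2}},\qquad B_i=A_i+R_i .$$
The map $R_i$ is the gradient of the continuous strictly convex function $\langle v_i,\cdot\rangle+\delta\sqrt{1+\|\cdot-p_i\|^2}$. Its range is the open ball of center $v_i$ and radius $\delta$. Thus $B_i$ is maximal monotone and strictly monotone, $\operatorname{dom}B_i=\operatorname{dom}A_i$, and $(p_i,q_i)\in\Gamma(B_i)$. We claim that

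$$\zeta\in\Gamma(B_i),\ \ \zeta'\in U_i\times X_i^*\ \Longrightarrow\ (1-\theta)\zeta+\theta\zeta'\in\Omega(B_i)\ \text{ for all small }\theta>0. \tag{7}$$

Drop the index $i$. Write $\zeta=(a,-t-R(a))$ with $t\in A(a)$, and $\zeta'=(a',b-t-R(a))$. Let $\zeta^\theta=(1-\theta)\zeta+\theta\zeta'$, with first component $a^\theta$. For $z=(x,-s-R(x))$ with $s\in A(x)$,
$$-[z,\zeta^\theta]=\langle s-t,x-a^\theta\rangle+\langle R(x)-R(a),x-a^\theta\rangle+\theta\langle b,x-a^\theta\rangle .$$
By monotonicity and Lemma 4(a) for $A-t$, the first term is at least
$$\theta\langle s-t,x-a'\rangle\ge\theta\rho\|s\|-\theta\mu\|x\|-c .$$
By Lemma 4(b), the second term is at least $\sigma\|x\|-c$. The numbers $\rho,\mu,\sigma>0$ do not depend on $\theta$. Hence
$$-[z,\zeta^\theta]\ge\theta\rho\|s\|+(\sigma-\theta\mu-\theta\|b\|)\|x\|-c .$$
As $R$ is bounded, (7) follows. Taking $\zeta'=\zeta$ with $a\in U_i$ shows that $B_i$ is a regularizer.

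(2) *We have $\Omega(B_i)\subset\Omega(A_i+\partial D_i)$.*

Drop the index again, and let $(a,b)\in\Omega(B)$. Lemma 6, applied to the operator with graph $\{a\}\times X_i^*$, gives $a\in\operatorname{dom}A$. Since $\Omega(B)$ is open, $a\in\operatorname{int}\operatorname{dom}A$. Because $\|R(x)-v\|\le\delta$, anticoercivity at $(a,b)$ gives
$$\langle s+v+b,x-a\rangle\ge r\|s\|-\delta\|x\|-c\qquad(s\in A(x))$$
for some $r>0$. Lemma 4(b) gives
$$\langle w-v,x-a\rangle\ge\rho\|w\|+2\delta\|x\|-c\qquad(w\in\partial D(x))$$
for some $\rho>0$. Adding these inequalities shows that $(a,b)\in\Omega(A+\partial D)$.

(3) *The graph $G$ meets $\prod_i\Omega(B_i)$.*

We prove the following statement by induction on $k$.

$Q(k)$: for all regularizers $L_i$ on $X_i$, $i>k$, if $G$ meets $\prod_{i\le k}\Gamma(B_i)\times\prod_{i>k}\Omega(L_i)$, then $G$ meets $\prod_{i\le k}\Omega(B_i)\times\prod_{i>k}\Omega(L_i)$.

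The statement $Q(0)$ is trivial, and $Q(m)$, applied to $(p,q)$, completes this step. Assume $Q(k-1)$, and let $z=(x,u)\in G$ be as in the hypothesis of $Q(k)$. For $i>k$, Lemma 5(b) provides regularizers $L'_i$ with
$$z_i\in\Gamma(L_i')\cap\Omega(L_i'),\qquad\Gamma(L'_i)\subset\Omega(L_i).$$
Let $S$ be the section of $T_1$ on $X_k$ defined by $B_i$ for $i<k$ and by $L_i'$ for $i>k$. Then $z_k\in\operatorname{gph}S$.

*The section $S$ is maximal monotone.* Let $w\in X_k^*$. Since $\Omega(J_k-w)$ is the whole space, $Q(k-1)$ applied to $z$ gives a point of $G$ in
$$\prod_{i<k}\Omega(B_i)\times\Omega(J_k-w)\times\prod_{i>k}\Omega(L'_i).$$
By (A3), $T_1$ is confined at that point. Proposition 8 then gives $w\in\operatorname{rge}(S+J_k)$. Now apply Lemma 7 and (F1).

*The domain of $S$ meets $U_k$.* Suppose not. By (F3) and separation, there are $n\in X_k^*$ and $\beta\in\mathbb R$ with
$$\langle n,y\rangle\le\beta<\langle n,y'\rangle\qquad(y\in\operatorname{dom}S,\ y'\in U_k).$$
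Since $x_k\in\operatorname{dom}S\cap\overline{U_k}$, we have $\langle n,x_k\rangle=\beta$. Maximality gives $u_k+\tau n\in S(x_k)$ for all $\tau\ge0$. Lift these pairs to points $z^\tau\in G$ as in (6). By Lemma 7, $z^\tau=(x,u^\tau)$, with the same $x$ for all $\tau$.

By (1), there is $\zeta'=(p',q')\in G$ with $p'\in U$. For every $i$, the set $\{z_i^\tau:\tau\ge0\}$ is anticoercive at $\zeta_i'$:

- For $i=k$, we have $[z_k^\tau,\zeta'_k]=[z_k,\zeta_k']-\tau\langle n,p'_k-x_k\rangle$, and $\langle n,p'_k-x_k\rangle>0$.
- For $i<k$, we have $-u_i^\tau\in B_i(x_i)$ with $x_i$ fixed. Lemma 4(a) at $p_i'$ gives $[z_i^\tau,\zeta_i']\le c-\rho\|u_i^\tau\|$.
- For $i>k$, we have $z_i^\tau\in\Gamma(L_i')$, $z_i\in\Omega(L'_i)$ and $[z_i^\tau,z_i]=0$. Hence the set is bounded.

By (A3), $\{z^\tau\}$ is bounded. This is impossible, since $n\ne0$.

*End of the induction.* Choose a point of $\operatorname{gph}S$ in $U_k\times X_k^*$. By (7), the segment joining it to $z_k$ contains a point $\eta\in\Omega(B_k)$. Being monotone, $S$ is confined at $\eta$. Lemma 5(b) gives a regularizer $B_k'$ with $\eta\in\Omega(B_k')$ and $\Gamma(B_k')\subset\Omega(B_k)$. By Lemma 6, $\operatorname{gph}S$ meets $\Gamma(B'_k)$. Thus $G$ meets
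$$\prod_{i<k}\Gamma(B_i)\times\Omega(B_k)\times\prod_{i>k}\Omega(L_i).$$
Applying $Q(k-1)$ with $L_k=B_k$ proves $Q(k)$.

(4) *Problem (2) has a solution.*

By Steps 2 and 3, there is $\zeta\in G$ with $\zeta_i\in\Omega(A_i+\partial D_i)$ for all $i$. Each $A_i+\partial D_i$ is strictly monotone, and is maximal by (F2). Since $T_1$ is confined at $\zeta$, Proposition 8 applies. $\square$

The remaining existence result of [7], its Theorem 9, also extends to admissible operators. Its hypothesis is needed at only one point.

**Corollary 10.** *Let $T_1,T_2,D$ be as in Theorem 9. Suppose that, for some $p\in U$,*
$$\sup\{\langle u,p-x\rangle:(x,u)\in\operatorname{gph}(T_1+T_2)\}<\infty .$$
*Then (2) has exactly one solution.*

**Proof.** The operator $T=T_1+T_2$ satisfies (A1), because every $A_i$ is monotone. Lemma 4(a) gives $U_i\times X_i^*\subset\Omega(A_i+J_i-w_i)$ for all $w_i\in X_i^*$. So (1) and Proposition 8, applied to $T_1$, show that $T$ satisfies (A2).

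By hypothesis, $[\,\cdot\,,(p,0)]$ is bounded below on $\operatorname{gph}T$, so $T$ is confined at $(p,0)$. Lemma 4(b) gives $(p_i,0)\in\Omega(\partial D_i)$. Apply Proposition 8 to $T$. $\square$

## 4. Necessity of the assumptions

Two of the conditions in Definition 3 are necessary in full generality.

**Proposition 11.** *If $T_1$ has nonempty graph and property* (U), *then it satisfies* (A1) *and* (A2).

**Proof.** Suppose that $(x,u),(y,v)\in\operatorname{gph}T_1$, with $x\ne y$, violate (A1). For small $\varepsilon>0$, the functionals $a_i=-u_i$ and $b_i=-v_i-\varepsilon J_i(y_i-x_i)$ satisfy $\langle b_i-a_i,y_i-x_i\rangle\ge0$ for all $i$. Let $A_i$ be the subdifferential of
$$\max\{\langle a_i,\cdot-x_i\rangle,\ \langle b_i,\cdot-x_i\rangle\}.$$
It has full domain, $a_i\in A_i(x_i)$ and $b_i\in A_i(y_i)$. Take $D=\frac\varepsilon2\|\cdot-x\|^2$. Then $0\in(T_1+T_2)(x)$, and both $x$ and $y$ solve (2), contrary to (U).

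For (A2), fix $(p,q)\in\operatorname{gph}T_1$ and $w\in X^*$. Property (U), with $T_2\equiv-q$ and $D=\frac12\|\cdot\|^2+\langle q-w,\cdot\rangle$, gives $w\in\operatorname{rge}(T_1+J)$. $\square$

In particular, when $m=1$, property (U) forces $T_1$ to be maximal monotone. So the structural assumptions on $T_2$ and $D$ cannot simply be omitted from Theorem 9.

From now on $X_i=\mathbb R$ for all $i$. Given $F:\mathbb R^m\to\mathbb R^m$, call $(x^\nu)$ an *escape sequence from* $p\in\mathbb R^m$ if $\|x^\nu\|\to\infty$ and, for every $i$, the limits
$$\alpha_i=\lim_\nu\,(x_i^\nu-p_i),\qquad\beta_i=\lim_\nu\,\big(F_i(p)-F_i(x^\nu)\big)$$
exist in $[-\infty,\infty]$ and are either both finite, or both nonzero and of the same sign.

We will construct regularizations from their derivatives. Let $g_i$ be continuous and strictly increasing on an open interval, have a zero, and be unbounded near each finite endpoint. Then the lower semicontinuous convex primitive of $g_i$ is a convex regularization associated to the closure of that interval. We write $g(x)=(g_1(x_1),\dots,g_m(x_m))$, and $N_C$ for the normal cone operator of $C$.

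**Theorem 12.** *Let $X_i=\mathbb R$ for all $i$, and let $F:\mathbb R^m\to\mathbb R^m$ be continuous. The following are equivalent:*

- (a) *$T_1=F$ has property* (U);
- (b) *$F$ satisfies* (A1) *and has no escape sequence from any point;*
- (c) *$F$ is admissible.*

**Proof.** Theorem 9 gives (c)$\Rightarrow$(a).

(b)$\Rightarrow$(c). Suppose that (A3) fails at $(p,F(p))$. Since $F$ is bounded on bounded sets, there are $r>0$ and a sequence with $\|x^\nu\|\to\infty$ such that $a^\nu=x^\nu-p$ and $b^\nu=F(p)-F(x^\nu)$ satisfy
$$a_i^\nu b_i^\nu\ge r(|a_i^\nu|+|b_i^\nu|)-c\qquad\text{for all }i,\nu .$$
Pass to a subsequence along which all the limits $\alpha_i,\beta_i$ exist. If $\alpha_i$ or $\beta_i$ is infinite, the inequality shows that eventually $a_i^\nu$ and $b_i^\nu$ have the same sign and modulus at least $r/2$. So $(x^\nu)$ is an escape sequence, contrary to (b).

For (A2) we use a known argument; compare [9]. By (A1), $F+\mathrm{Id}$ is injective, so its range is open by invariance of domain. It suffices to show that the map is proper, for then the range is also closed.

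Suppose that $\|x^\nu\|\to\infty$ while $F(x^\nu)+x^\nu$ is bounded. We may assume that each coordinate is bounded or tends to infinity in modulus. Replace the coordinates of the second kind by $0$ to obtain a bounded sequence $y^\nu$. By (A1), for each large $\nu$ one of those coordinates satisfies $x_i^\nu(F_i(x^\nu)-F_i(y^\nu))\ge0$. This contradicts $F_i(x^\nu)-F_i(y^\nu)=-x_i^\nu+O(1)$.

(a)$\Rightarrow$(b). Proposition 11 gives (A1). Suppose that $(x^\nu)$ is an escape sequence from $p$, and define $a^\nu,b^\nu$ as above. Choose $g_i$ as follows.

- If $\alpha_i$ and $\beta_i$ are finite, let $g_i(s)=s-\alpha_i+\beta_i$.
- If only $\alpha_i$ is infinite, let $g_i(s)=|\beta_i|\tanh s$.
- If only $\beta_i$ is infinite, let $g_i(s)=\operatorname{artanh}(s/|\alpha_i|)$ for $|s|<|\alpha_i|$.
- If both are infinite, pass to a subsequence along which $a_i^\nu,b_i^\nu$ have one common sign and strictly increasing moduli. Let $g_i$ be the odd piecewise linear function interpolating the origin and the points $(a_i^\nu,b_i^\nu)$.

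Put $h_i^\nu=|\alpha_i|\tanh b_i^\nu-a_i^\nu$ in the third case, and $h_i^\nu=0$ otherwise. Then

$$h^\nu\to0,\qquad g(a^\nu+h^\nu)-b^\nu\to0. \tag{8}$$

Let $U=p+\operatorname{dom}g$ and $T_2=N_{\overline U}-F(p)$. Let $D$ be the separable convex regularization with $\nabla D=g(\cdot-p)$. Since $p\in U$ and $0\in(F+T_2)(p)$, property (U) gives a solution $\bar x$ of (2).

On the open set $\{(x,h):x+h\in U\}\subset\mathbb R^{2m}$, consider
$$\Psi(x,h)=\big(F(x)-F(p)+g(x-p+h),\ h\big).$$
This map is continuous, and it is injective by (A1). By invariance of domain, its inverse is continuous. By (8), $\Psi(x^\nu,h^\nu)\to(0,0)=\Psi(\bar x,0)$. Hence $x^\nu\to\bar x$, a contradiction. $\square$

Continuity cannot be dropped from this equivalence. Let $F(x)=(x_1,\,x_2+\varphi(x_1))$, where $\varphi(s)=1/s$ for $s\neq0$ and $\varphi(0)=0$. Solving (2) first for $x_1$ and then for $x_2$ shows that (U) holds. The points $x=(s,-1/(2s))$, $0<s<1$, show that (A3) fails.

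For linear maps the criterion becomes algebraic. Following Cottle, Pang and Venkateswaran [8], a matrix $M$ is *row sufficient* if
$$y_i(M^{\mathsf T}y)_i\le0\ \text{ for all }i\quad\Longrightarrow\quad y_i(M^{\mathsf T}y)_i=0\ \text{ for all }i .$$
Such matrices are $P_0$ matrices [8], so they satisfy (A1). Other characterizations of this class, in terms of linear complementarity, are given in [1,8].

**Corollary 13.** *Let $X_i=\mathbb R$ for all $i$. A matrix $M\in\mathbb R^{m\times m}$ has property* (U) *if and only if it is row sufficient.*

**Proof.** Let $M$ be row sufficient. By Theorem 12, it suffices to exclude an escape sequence $(x^\nu)$, and by linearity we may take $p=0$. Let $I\ne\emptyset$ be the set of $i$ for which $\alpha_i$ or $\beta_i$ is infinite. Conjugation by a diagonal matrix of signs preserves row sufficiency. We may therefore assume that
$$x_i^\nu>0>(Mx^\nu)_i,\qquad x_i^\nu-(Mx^\nu)_i\to\infty\qquad(i\in I).$$
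By (A1), the system
$$x_i>0>(Mx)_i\quad(i\in I),\qquad x_j+(Mx)_j=0\quad(j\notin I)$$
has no solution. Motzkin's theorem of the alternative gives $\lambda,\mu\in\mathbb R_+^I$, not both zero, and real numbers $\gamma_j$ such that

$$\sum_{i\in I}\big(\lambda_ix_i-\mu_i(Mx)_i\big)+\sum_{j\notin I}\gamma_j\big(x_j+(Mx)_j\big)=0\qquad\text{for all }x. \tag{9}$$

Along $x^\nu$ the second sum is bounded and the terms of the first are nonnegative. Hence $\lambda_i\mu_i=0$ for every $i\in I$.

By (9), the vector $y=(\mu,-\gamma)$ satisfies $M^{\mathsf T}y=(\lambda,\gamma)$. The products $y_i(M^{\mathsf T}y)_i$ equal $0$ for $i\in I$ and $-\gamma_i^2$ otherwise. Row sufficiency gives $\gamma=0$. But then the left side of (9) is positive at $x^\nu$, a contradiction.

Conversely, suppose that $a=M^{\mathsf T}y$ satisfies $a_iy_i\le0$ for all $i$, with $a_ky_k<0$. Put $g_k(s)=(m-a_ks)/y_k$ and, for $i\ne k$,
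$$g_i(s)=\begin{cases}-a_is/y_i,& a_iy_i<0,\\ (\tanh s)/|y_i|,& a_i=0\ne y_i,\\ \operatorname{artanh}\big((1+|a_i|)s\big),& y_i=0.\end{cases}$$
Let $U=\operatorname{dom}g$, $T_2=N_{\overline U}$, and $\nabla D=g$. Then $0\in U$ and $0\in(M+T_2)(0)$. For $i\ne k$ we have $|a_is+y_ig_i(s)|<1$ on $\operatorname{dom}g_i$, while $a_ks+y_kg_k(s)=m$. Therefore $\langle y,Mx+g(x)\rangle\ge1$ for all $x\in U$. So (2) has no solution, and (U) fails. $\square$

For example, $\left(\begin{smallmatrix}0&0\\1&1\end{smallmatrix}\right)$ is not monotone and has (U). Its transpose satisfies (A1) and (A2) but does not have (U).
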